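# Error Growth of Iterative Neighborhood Smoothing in Multi-layer Networks: Exact Worst-Case Exponents and Inconsistency from a Perfect Start

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iterative neighborhood smoothing estimates connection probabilities by selecting nearest neighbors from the current estimate, averaging the data over them, and repeating. It is meant to refine a warm start until the mean squared error reaches an oracle rate, of order $\log n/n$ for $n$ nodes and at least as many layers. We determine its worst-case behavior when it is started at the true probabilities. Suppose that the recommended neighborhood sizes are used, with either one layer or between $n$ and polynomially many layers. For every fixed $m$, the worst-case mean squared error of the $m$-th iterate over Lipschitz graphons is $(\log n/n)^{(2/3)^m}$, up to logarithmic factors. We also find the exponent for piecewise Lipschitz graphons as a function of the piece length. In that class the first two iterates are consistent. However, there are graphons, depending on $n$ and with pieces of length at least $n^{-2/5}$, on which the third and all later iterates have error bounded away from zero. The lower bounds hold for any polynomial number of layers and any rule for selecting neighboring layers. We also show that the separation condition in the existing guarantee for the multi-layer iteration cannot hold in large networks.

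*Key words and phrases:* Graphon estimation, Hubs, Lower bounds, Multi-layer networks, Neighborhood smoothing.

## 1. Introduction

Many systems are observed as several networks on one set of nodes. In the multi-layer graphon model, the probability of an edge is a function of two latent node positions and one latent layer position. Each probability is observed through a single binary variable, so an estimator must pool similar nodes and similar layers without knowing which ones are similar.

Neighborhood smoothing methods for this problem fall into two groups. The first selects neighbors once. For a single layer, Zhang, Levina and Zhu (2017) obtained the mean squared error $(\log n/n)^{1/2}$ in this way, and He et al. (2026) extended the approach to multi-layer networks. The single-layer minimax rate is $\log n/n$ (Gao, Lu and Zhou, 2015), and the second group tries to approach it by iteration. It recomputes the neighbors from the current estimate and averages over the neighbors of both endpoints of each edge. Qin, Yu and Li (2021) proposed this scheme for one layer. Guo et al. (2026) developed the multi-layer version, called MICE. They state an oracle rate of order $\log n/n$ for $K\gtrsim n$ layers, and a theorem that an update attains this rate from a warm start under a separation condition.

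It is natural to ask what the iteration guarantees without separation. We answer this question for the most accurate warm start there is, the true probability tensor. Any guarantee that assumes only an error bound on the warm start must cover this case.

Our contributions are as follows. They concern the recommended neighborhood sizes, among others, and at most polynomially many layers.

- First, we find the worst-case error of every fixed iterate up to logarithmic factors, for $K=1$ or $K\ge n$. Over Lipschitz graphons it is $(\log n/n)^{(2/3)^m}$. Each iteration thus loses a third of the exponent, and the second iterate is already worse than one-step smoothing of a single layer without a warm start.

- Second, we show that the iteration can become inconsistent and remain so. Under the smoothness assumptions of Guo et al. (2026), this can happen at the third iteration. For $K=1$ or $K\ge n$, it cannot happen earlier.

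- Third, we show that their separation condition is violated by every probability tensor once $n$ and $K$ are large. It therefore does not single out a class on which the iteration is safe.

Two ingredients of our argument are known. One is that high-dimensional nearest-neighbor graphs can contain *hubs*, points that are neighbors of very many others (Radovanović, Nanopoulos and Ivanović, 2010). The counting argument of Stone (1977) limits hubs in fixed dimension, and nearest-neighbor rules can be inconsistent in infinite dimension (Cérou and Guyader, 2006). The other is the passage from an $L^2$ bound to a uniform bound for Lipschitz functions. It was used for graphons by Eldridge, Belkin and Wang (2016), and it gives the exponent $2/3$ in the entrywise bias bound of Sadhukhan, Paul and Dwivedi (2024). Our main step is a construction in which this loss occurs at every iteration, because the error of each iterate creates the hubs for the next. We know of no earlier lower bound for repeated iterations of these methods.

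Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 constructs the examples, and Section 5 concludes. The proofs are in the Supplementary Materials that follow.

## 2. Methodology

### 2.1 Notation and model

Let $\xi_1,\dots,\xi_n$ and $\eta_1,\dots,\eta_K$ be independent and uniform on $[0,1]$. Let $f:[0,1]^3\to[0,1]$ be symmetric in its first two arguments, and put $P^k_{ij}=f(\xi_i,\xi_j,\eta_k)$ for all $i,j,k$. Given the latent positions, the variables $A^k_{ij}\sim\text{Bernoulli}(P^k_{ij})$ are independent for $i<j$ and $k\in[K]$. Each $A^k$ is symmetric with zero diagonal.

We use the normalized norms $\|x\|^2=n^{-1}\sum_jx_j^2$ for $x\in\mathbb R^n$ and $\|M\|^2=n^{-2}\sum_{i,j}M_{ij}^2$ for $M\in\mathbb R^{n\times n}$. The ordinary Euclidean norm is written $|\cdot|$.

### 2.2 Iterative neighborhood smoothing

Fix neighborhood sizes $s$ and $t$, and put $h=s/n$. Iteration $p\ge1$ of MICE has three steps.

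1. For each layer $k$ and node $i$, let $S_i^k$ consist of the $s$ nodes $i'\ne i$ with the smallest values of $\|\widehat P^{k(p-1)}_{i\cdot}-\widehat P^{k(p-1)}_{i'\cdot}\|$.
2. For each layer $k$, let $S^k$ consist of $k$ and the $t-1$ other layers with the smallest values of $\|\widehat P^{k(p-1)}-\widehat P^{k'(p-1)}\|$.
3. Set
$$
\widehat P^{k(p)}_{ij}=\frac1{s^2t}\sum_{k'\in S^k}\sum_{i'\in S_i^{k'}}\sum_{j'\in S_j^{k'}}A^{k'}_{i'j'}.
$$

The algorithm stops once $\sum_k\|\widehat P^{k(p)}-\widehat P^{k(p-1)}\|\le\tau\sum_k\|\widehat P^{k(p-1)}\|$, where $\tau$ is a tolerance. The *recommended sizes* are $s\asymp(n\log n)^{1/2}$ and $t\asymp(K\log K)^{1/2}$, with $t=1$ for a single layer.

Guo et al. (2026) describe the neighborhoods by thresholds, which give the sets above when distances are positive and distinct. We keep the sizes equal to $s$ and $t$ and allow any tie-breaking rule, provided that it does not use $A$ in the first iteration.

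We call a warm start *accurate* if it is independent of $A$ given the latent positions and $\max_{i,j,k}|\widehat P^{k(0)}_{ij}-P^k_{ij}|\le1/n$. The main example is $\widehat P^{k(0)}=P^k$.

## 3. Theoretical Properties

**Assumption 1.** There are partitions of $[0,1]$ into node intervals of length at least $\delta$ and layer intervals of length at least $\min(1,2t/K)$, such that $f$ is $L$-Lipschitz in each argument on each product cell. We write $\mathcal F(L,\delta)$ for this class.

**Assumption 2.** The constants $L>0$ and $\alpha\in(0,1/2)$ are fixed, and
$$
\sqrt n\le s\le n^{1-\alpha},\qquad K\le n^{1/\alpha},\qquad 2h\le\delta\le1 .
$$

**Assumption 3.** Either $t=1$, or $\sqrt K\le t\le C_0hK$ for a fixed constant $C_0$.

Assumption 1 is the usual piecewise Lipschitz condition. Guo et al. (2026) use it with $\delta/h\to\infty$. Assumption 3 is needed only for the upper bound. With the recommended sizes it holds for $K=1$ and for $K\ge n$, the regime in which the oracle rate $\log n/n$ is stated.

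The error is governed by the recursion
$$
\varepsilon_0=h,\qquad \varepsilon_p=\omega(\varepsilon_{p-1}),\qquad \omega(x)=\max\{x^{2/3},\,x\delta^{-1/2}\}.
$$
For $\delta=1$ it gives $\varepsilon_m=h^{(2/3)^m}$.

**Theorem 1.** *Let Assumptions 2 and 3 hold, and fix $m\ge1$. There is a constant $C$ such that, uniformly over $f\in\mathcal F(L,\delta)$ and accurate warm starts, with probability tending to one,*
$$
\max_k\|\widehat P^{k(m)}-P^k\|\le C\varepsilon_m .
$$

Theorem 1 allows the error to grow at every step. Our main result is that this growth does occur.

**Theorem 2.** *Let Assumption 2 hold, and fix $m\ge1$. There is a constant $C$ and, for all large $n$, a graphon $f\in\mathcal F(L,\delta)$ such that, for every accurate warm start, with probability tending to one,*
$$
\min_k\|\widehat P^{k(m)}-P^k\|\ge\frac{\min(1,\varepsilon_m)}{(\log n)^C}.
$$
*This holds for every $t$, and for any data-dependent choice of the sets $S^k$. If $\varepsilon_m\le1$, the same graphon gives the corresponding bound at all of the iterations $1,\dots,m$.*

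One might hope that later iterations repair the damage. The next theorem rules this out in the piecewise Lipschitz class.

**Theorem 3.** *Let Assumption 2 hold, and fix $m\ge1$. There is a constant $C$ with the following property. If $\varepsilon_m\ge(\log n)^C$ and $n$ is large, then there is $f\in\mathcal F(L,\delta)$, with values in $[0.4,0.8]$ and $O(\log n)$ node intervals, such that, for every accurate warm start, with probability tending to one,*
$$
\inf_{m'\ge m}\ \min_k\|\widehat P^{k(m')}-P^k\|\ge\frac1{17}.
$$
*On the same event, the stopping rule with tolerance $\tau\le h$ is not triggered in the first $m$ iterations. Again $t$ and the choice of the sets $S^k$ are arbitrary.*

With the recommended sizes and $\delta=n^{-\beta}$, $0<\beta<1/2$, we have $\varepsilon_m\ge h\delta^{-m/2}$. Theorem 3 then applies to every $m>1/\beta$, and to $m=3$ when $\beta>1/3$. In contrast, $\varepsilon_2\to0$ whenever $\delta/h\to\infty$. Under Assumption 3, two is therefore the largest number of iterations that is always consistent. Table 1 summarizes the rates.

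**Table 1.** Worst-case mean squared error from the true probabilities, up to logarithmic factors, with the recommended sizes and $K=1$ or $n\le K\le n^{1/\alpha}$.

| Class | $m=1$ | $m=2$ | fixed $m\ge3$ |
|---|---|---|---|
| $\delta=1$ | $n^{-2/3}$ | $n^{-4/9}$ | $n^{-(2/3)^m}$ |
| $\delta=n^{-\beta}$, $1/3<\beta<1/2$ | $n^{\beta-1}$ | $n^{2\beta-1}$ | constant |

The first iterate from $P$ is the oracle estimator of Guo et al. (2026), with neighborhoods defined by true distances as in their Section 2.2. Hence the bound in their Theorem 1 cannot hold uniformly over their class for those neighborhoods. A bound of that order does hold for neighborhoods formed from the latent positions, but the algorithm does not form these.

Their Theorem 3 assumes a lower bound on the gap
$$
\kappa=\min|P^k_{ij}-P^{k''}_{i''j}|,
$$
where the minimum is over $i,j,k$, over $k'\in S^k$, and over $i''\notin S_i^{k'}$ and $k''\notin S^k$, for the oracle neighborhoods. It requires $\kappa^2\ge cE(n,K)$ for a constant $c>0$, where $E(n,K)/(\log n/n+\log K/K)\to\infty$.

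**Proposition 1.** *Let $b=(s+1)/n+t/K<1/2$. Every tensor with entries in $[0,1]$ satisfies $\kappa\le2b$.*

With the recommended sizes this gives $\kappa^2=O(\log n/n+\log K/K)$. The separation condition thus fails for all large $n$ and $K$.

## 4. Construction of the Examples

### 4.1 Overview

Raising the connection probability by $a$ within a group of width $\mu$ moves the rows of that group by only $a\sqrt\mu$. If the group is a hub, two-sided averaging spreads the increase over a constant fraction of the matrix. Smoothness permits $\mu\approx\min(a,\delta)$, so a row perturbation of size $x$ can hide an increase of size $\omega(x)$.

To repeat this effect, the error must scatter the estimated rows around new hubs. We give each node in $[0,1/2]$ a vector of $q$ signs. At each iteration the node selects $q$ small groups, called *beacons*, according to these signs. It fills the rest of its neighborhood from a large *reservoir*. Averaging then reproduces the same signs at a larger scale. Beacons needed later are carried through the earlier iterations by private reservoirs.

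### 4.2 Scales

Fix $m$, and put
$$
q=\lceil400\log n\rceil,\qquad\theta_m=(\log n)^{-\Lambda},\qquad\theta_{p-1}=\theta_p^5,\qquad\zeta=\theta_0^{10}.
$$
We write $X=\widetilde O(Y)$ if $|X|\le(\log n)^CY$ for large $n$, where $C$ **does not depend on $\Lambda$**. The constant $\Lambda$ is chosen large relative to the finitely many exponents $C$ that occur. A quantity is *negligible* if it is $O(n^{-b})$ for some $b>0$. From now on $n$ is large.

Define
$$
a_0=\zeta^3h,\qquad\mu_p=\zeta^{-2p}\min(\varepsilon_p,\delta),\qquad a_p\sqrt{\mu_p}=\theta_{p-1}^3a_{p-1}\qquad(1\le p\le m).\tag{4.1}
$$
Considering the two cases in $\omega$ gives
$$
\varepsilon_p\min(\varepsilon_p,\delta)^{1/2}=\varepsilon_{p-1},\qquad \min(\varepsilon_p,\delta)\le h^{(2/3)^p}\le\varepsilon_p .
$$
Consequently
$$
a_p=(\log n)^{-\gamma_p}\varepsilon_p\le\zeta^3\varepsilon_p,\qquad\mu_1\ge\zeta^{-2}h,\qquad\mu_{p+1}\ge\zeta^{-2}\mu_p,\tag{4.2}
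$$
where the constants $\gamma_p$ do not depend on $n$ or $\delta$. Moreover, $\mu_m$ and the ratios $a_{p-1}/a_p$ are negligible.

Call level $p\ge1$ *smooth* if $\varepsilon_p\le\delta$, and *sharp* otherwise. For a smooth level, let $\psi_p$ equal one on $[-\mu_p,\mu_p]$ and decrease linearly to zero at $\pm2\mu_p$. For a sharp level, let $\psi_p$ be the indicator of $[-\mu_p,\mu_p)$.

### 4.3 Sign vectors

Let $N=\lceil1/(\zeta h)\rceil$, so that $n^\alpha\le N<n$. We use vectors $x_1,\dots,x_{N+1}\in\{\pm1\}^q$ with three properties.

- **(C1)** The vectors $x_c$ and $x_{c+1}$ agree except possibly in one coordinate $r(c)$.
- **(C2)** If $|c-c'|\ge q$, then $|x_c\cdot x_{c'}|\le q/8$.
- **(C3)** All entries of $N^{-1}\sum_{c\le N}x_c$ and $N^{-1}\sum_{c\le N}x_cx_c^\top-I$ are negligible.

To obtain them, take independent random signs $\chi_1,\chi_2,\dots$. Form $x_c$ by placing $\chi_j$ in coordinate $j$ modulo $q$, for $c\le j<c+q$. Then (C1) holds. Vectors whose indices differ by at least $q$ are independent, so Hoeffding's inequality and a union bound give (C2) with high probability. The same inequality, applied within each residue class of $c$ modulo $q$, gives (C3).

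### 4.4 The graphon

Let $e_0,\dots,e_q$ be the standard basis of $\mathbb R^{q+1}$, and regard the sign vectors as having zero coordinate along $e_0$. Put
$$
\langle y,y'\rangle=\frac2q\,y_0y_0'+\sum_{r=1}^qy_ry'_r,\qquad o=\frac q2e_0,\qquad\mathcal G=\{\pm e_1,\dots,\pm e_q\}.
$$
Lengths and angles always refer to the Euclidean structure. The graphon is
$$
f(u,v,w)=\frac12+\sum_{p=0}^ma_p\langle\phi_p(u),\phi_p(v)\rangle,\tag{4.3}
$$
with feature maps $\phi_p$ that vanish except where specified below.

**The bulk.** Divide $[0,1/2]$ into $N$ equal cells, and put $\phi_0(u)=\theta_0(o+x(u))$ there. On the first fraction $1-\zeta$ of cell $c$, called its *pure* part, $x(u)=x_c$. On the remaining *mixed* part, $x(u)$ moves linearly to $x_{c+1}$. To the right of $1/2$, the map $\phi_0$ falls linearly to zero over an interval of length $\zeta^2h$, called a *ramp*.

**The sites.** There are three kinds of sites:

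- a beacon $B=B_{l,g}$ of *order* $l$, for each $l\in[m]$ and $g\in\mathcal G$;
- a private reservoir $R_{B,p}$, for each beacon $B$ of order $l$ and each $1\le p<l$;
- a public reservoir $R_l$, for each $l\in[m]$.

Give these $O(\log n)$ sites equally spaced centers $u_\sigma\in[0.6,0.9]$. Each site has a *core*, an interval centered at $u_\sigma$. Its length is $\theta_lh$ for a beacon of order $l$, and $2h$ for a reservoir. Each site also has values $V_{\sigma,0},\dots,V_{\sigma,m}$. Put $\phi_0=V_{\sigma,0}$ on the core, with a ramp of length $\zeta^2h$ on each side. For $p\ge1$, put
$$
\phi_p(u)=\sum_\sigma V_{\sigma,p}\psi_p(u-u_\sigma).
$$
Different sites have disjoint supports. At each site, all higher-level bumps equal one on the support of a lower-level bump, and on the core and its ramps.

Assign to the beacons distinct members $z_B$ of the list $x_q,x_{2q},x_{3q},\dots$. For $B=B_{l,g}$, define
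$$
T_{B,p}=z_B\quad(p<l-1),\qquad T_{B,l-1}=o+g.
$$
The nonzero site values are as follows.

| Site | Values |
|---|---|
| $B=B_{l,g}$ | $V_{B,0}=\theta_0T_{B,0}$; $\ V_{B,p}=\theta_pqe_1/\theta_l$ for $1\le p<l$; $\ V_{B,l}=e_0/2+g$ |
| $R=R_{B,p}$ | $V_{R,p-1}=\frac34\theta_{p-1}z_B$; $\ V_{R,p}=\theta_p(T_{B,p}-qe_1)/(1-\theta_l)$; $\ V_{R,p'}=V_{B,p'}$ for $p'>p$ |
| $R_l$ | $V_{R_l,l-1}=\theta_{l-1}o$ |

They are chosen so that
$$
\theta_lV_{B,p}+(1-\theta_l)V_{R_{B,p},p}=\theta_pT_{B,p}\qquad(1\le p<l).\tag{4.4}
$$

**Two versions.** The *plain* version is the graphon just described, and is used when $\varepsilon_m\le1$. The *trapping* version is used when $a_m=1/8$, in which case level $m$ is sharp. It changes only the values at level $m$:
$$
V_{B_{m,g},m}=o_*+g,\qquad V_{R_m,m}=o_*,\qquad o_*=(q/2)^{1/2}e_0 .
$$
Private reservoirs still copy the level-$m$ value of their beacon. Note that $\langle o_*,o_*\rangle=1$.

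In both versions $|\phi_p|\le q$. The terms of (4.3) at level zero and at smooth levels have Lipschitz constant $\widetilde O(\zeta)\le L$. The only jumps are at the points $u_\sigma\pm\mu_p$ for sharp $p$. These points cut $[0,1]$ into $O(\log n)$ intervals of length at least $\delta$. The values of $f$ are $1/2+o(1)$ in the plain version and lie in $[1/2-o(1),3/4+o(1)]$ in the trapping version. Hence $f\in\mathcal F(L,\delta)$.

These graphons have some identical rows, but the results do not depend on this. Adding $n^{-2}(u+v+w)$ to $f$ makes all true distances positive almost surely, and adds only an $O(n^{-2})$ term to the noise in the proofs.

## 5. Conclusion

We have determined, up to logarithmic factors, the worst-case error of each fixed iterate of neighborhood smoothing from an accurate start, under Assumptions 1–3. The exponent deteriorates at every step. For piecewise Lipschitz graphons the iteration can reach a constant error and never recover, and polynomially many additional layers do not prevent this. A guarantee that iteration improves a warm start must therefore restrict the graphon further, change the update, or use more about the warm start than its accuracy.

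These are asymptotic worst-case results. The graphons depend on $n$ and the logarithmic factors are large, so the examples do not contradict the good performance reported at moderate sample sizes. We do not analyze the particular warm start of He et al. (2026), or neighborhoods smaller than $\sqrt n$. It also remains open whether the error can stay large at all later iterations for a globally Lipschitz graphon.

## Supplementary Materials

### S1. Auxiliary lemmas

**Lemma 1.** *Under Assumption 2, the following hold with probability tending to one.*

*(a) Every interval $I\subset[0,1]$ of length at least $n^{-3/4}$ contains $n|I|\{1+O(n^{-1/9})\}$ of the points $\xi_i$.*

*(b) For all $k$ and all sets $S,S'$ of $s$ nodes, the average of $A^k-P^k$ over $S\times S'$ is $O(\sqrt{h\log n})$.*

*(c) For the sets $S_i^k\times S_j^k$ of the first iteration from an accurate start, this average is $O(h\sqrt{\log n})$.*

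*Proof.* Part (a) follows from Bernstein's inequality and a union bound over intervals with endpoints in $n^{-1}\mathbb Z$.

For fixed $S,S'$, the diagonal entries contribute at most $1/s$ to the average. The remaining sum has independent terms, with weights in $\{0,1,2\}$ whose squares total at most $2s^2$. By Hoeffding's inequality, its contribution exceeds $x$ in absolute value with probability at most $2e^{-s^2x^2}$. For (b), take $x=C(\log n/s)^{1/2}$ and a union bound over at most $Kn^{2s}$ choices. For (c), condition on the latent positions and the first neighborhoods, take $x=C\sqrt{\log n}/s$, and use a union bound over $Kn^2$ choices. Finally, $1/s\le h$. ∎

We work on this event throughout. Part (b) is uniform over sets, so it covers all later iterations despite their reuse of the data. Parts (b) and (c) hold layer by layer, so the choice of $S^k$ does not matter. Since $\varepsilon_1\ge h^{2/3}$ and $\varepsilon_p\ge h^{4/9}$ for $p\ge2$,
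$$
\text{the entrywise noise in iteration }p\text{ is a negligible multiple of }\varepsilon_p.\tag{S.1}
$$

**Lemma 2.** *Let $g$ be $2L$-Lipschitz on each node interval. If $\|(g(\xi_j))_j\|\le x$ and $x\ge h$, then $\max_j|g(\xi_j)|\le C\omega(x)$.*

*Proof.* Put $M=|g(\xi_j)|$ and $\ell=\min\{M/(4L),\delta\}$. There is an interval of length $\ell$ on which $|g|\ge M/2$. If $\ell\ge h$, Lemma 1(a) gives $M^2\ell/8\le x^2$, and hence $M\le C\omega(x)$. Otherwise $M\le4Lh\le4L\omega(x)$. ∎

### S2. Proof of Theorem 1

Let $\rho_p=\max_{k,i}\|\widehat P^{k(p)}_{i\cdot}-P^k_{i\cdot}\|$, and consider iteration $p+1$.

Each node has $s$ other nodes in its node interval within latent distance $2h$. Estimated and true row distances differ by at most $2\rho_p$. Every selected neighbor therefore has true row distance at most $2Lh+4\rho_p$. By Lemma 2, the two rows differ entrywise by at most $C\omega(h+\rho_p)$. Using this for both endpoints gives
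$$
|P^{k'}_{i'j'}-P^{k'}_{ij}|\le C\omega(h+\rho_p)\qquad(i'\in S_i^{k'},\ j'\in S_j^{k'}).
$$

Suppose $t>1$. Assumption 3 implies $K\to\infty$. By a Chernoff bound, with probability $1-O(Ke^{-c\sqrt K})$ each layer has $t$ layers in its layer interval within latent distance $2t/K$. Hence $\|P^{k'}-P^k\|\le2LC_0h+4\rho_p$ for $k'\in S^k$. Apply Lemma 2 to
$$
g(u)=\big\|\big(f(u,\xi_j,\eta_{k'})-f(u,\xi_j,\eta_k)\big)_j\big\|.
$$
This gives $\max_i\|P^{k'}_{i\cdot}-P^k_{i\cdot}\|\le C\omega(h+\rho_p)$, which also holds trivially when $t=1$.

Combining the two bounds with (S.1) yields $\rho_{p+1}\le C\omega(h+\rho_p)+\varepsilon_{p+1}$. We have $\rho_0\le h$, and $\omega(Cx)\le C\omega(x)$ for $C\ge1$. Induction gives $\rho_m\le C_m\varepsilon_m$. ∎

### S3. The iteration on the constructed graphon

A node is *ordinary* if it lies outside the bulk, the ramps and the beacon cores. In particular, nodes in reservoir cores are ordinary. A node is *discarded at level $p$* if it lies on a ramp or in the core of a beacon of order at most $p$. By Lemma 1(a):

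- there are $\widetilde O(\theta_ps)$ nodes discarded at level $p$;
- each reservoir core has more than $s$ nodes;
- each beacon core of order $l$ has $\theta_ls$ nodes, up to a negligible relative error.

Lemma 1(a) and (C3) also give, for all $y\in\mathbb R^{q+1}$,
$$
\frac1n\sum_{j\text{ pure}}\Big(y_0+\sum_{r=1}^qy_rx_{c(j),r}\Big)^2=\frac{|y|^2}2\{1+\widetilde O(\zeta)\},\tag{S.2}
$$
where $c(j)$ is the cell of node $j$.

**Lemma 3.** *Let $0\le p<m$. At an ordinary node, $\phi_p$ is zero or lies on the segment $[0,V_{\sigma,p}]$ of a site $\sigma$, which is a reservoir if $p=0$. Among these segments, only that of $R_{p+1}$ makes an angle less than $60^\circ$ with $o$. For a beacon $B$ of order greater than $p+1$, only that of $R_{B,p+1}$ makes an angle less than $60^\circ$ with $z_B$.*

*Proof.* The direction $o$ occurs only at $R_{p+1}$, and the direction $z_{B'}$ only at $R_{B',p+1}$. The remaining directions are
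$$
e_1,\qquad e_0/2+g,\qquad z_{B'}-qe_1,\qquad o+g-qe_1 .
$$
Their cosines with $o$ are at most $1/2$, and their cosines with $z_B$ are $O(q^{-1/2})$. Finally, $z_B\perp o$, and (C2) bounds the cosine between distinct $z_B$ and $z_{B'}$ by $1/8$. ∎

For the neighborhoods of a given iteration, define
$$
y_l^k(i)=\frac1s\sum_{i'\in S_i^k}\phi_l(\xi_{i'}).
$$
At iteration zero, put $y^k_l(i)=\phi_l(\xi_i)$. Let $X_c$ be the set of vectors that agree with $x_c$ outside coordinate $r(c)$ and have that coordinate in $[-1,1]$.

We say that $H_p$ holds if, at iteration $p$ and in every layer $k$, the following two statements are true.

**(i)** For every node $i$ and every $l>p$, we have $a_l|y^k_l(i)-\phi_l(\xi_i)|\le\theta_p^4a_p$.

**(ii)** For every node not discarded at level $p$, the vector $y_p^k(i)$ is within $\theta_p^4$ of its target:

| Node | Target |
|---|---|
| ordinary | $\phi_p(\xi_i)$ |
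| pure, in cell $c$ | $\theta_p(o+x_c)$ |
| mixed, in cell $c$ | the set $\{\theta_p(o+\lambda e_0+x):\ -\frac12\le\lambda\le\frac12,\ x\in X_c\}$ |
| in the core of a beacon $B$ of order greater than $p$ | $\theta_pT_{B,p}$ |

The statement $H_0$ holds by construction. The targets are convex, so (ii) is preserved by averaging over layers.

The update averages a bilinear expression. Hence $H_p$ implies, for all $i,j,k$,
$$
\widehat P^{k(p)}_{ij}=\frac12+\frac{a_p}t\sum_{k'\in S^k}\langle y_p^{k'}(i),y_p^{k'}(j)\rangle+\sum_{l>p}a_l\langle\phi_l(\xi_i),\phi_l(\xi_j)\rangle+\widetilde O(\theta_p^4a_p).\tag{S.3}
$$
Here we used (i) for the higher levels, the negligibility of $a_{p-1}/a_p$ for the lower levels, and (S.1) and (4.2) for the noise. For $p=0$ no layer average is needed, and the error of the warm start is at most $1/n\le h^2$.

**Lemma 4.** *Suppose that $H_p$ holds, with $p<m$, and fix a layer $k$. Put*
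$$
Y(i)=\frac1{t\theta_p}\sum_{k'\in S^k}y_p^{k'}(i),\qquad D(i,i')=\frac{\sqrt2\,\|\widehat P^{k(p)}_{i\cdot}-\widehat P^{k(p)}_{i'\cdot}\|}{a_p\theta_p^2},
$$
*with $Y(i)=\phi_0(\xi_i)/\theta_0$ when $p=0$. For all nodes $i,i'$,*
$$
D(i,i')=\big\{|Y(i)-Y(i')|^2+U(i,i')^2\big\}^{1/2}+\widetilde O(\theta_p^2),\tag{S.4}
$$
*where $U\ge0$ satisfies $U=\widetilde O(M)$ and $M=\widetilde O(U)$, with*
$$
M(i,i')=\max_{l>p}\frac{a_l\sqrt{\mu_l}}{a_p\theta_p^2}\,|\phi_l(\xi_i)-\phi_l(\xi_{i'})|.
$$

*Proof.* Consider the level-$p$ term of (S.3) as a vector indexed by $j$. At a pure node $j$, it equals
$$
a_p\theta_p^2\langle Y(i),o+x_{c(j)}\rangle+\widetilde O(\theta_p^4a_p).
$$
At an ordinary node with $\phi_p(\xi_j)=0$, it is $\widetilde O(\theta_p^4a_p)$. The remaining nodes form a fraction $\widetilde O(\zeta)$ of all nodes. They contribute $\widetilde O(a_p\sqrt\zeta)=\widetilde O(\theta_p^4a_p)$ to the norm.

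The higher-level terms of (S.3) vanish on bulk columns. Their contribution to the row difference is therefore orthogonal to that of the pure columns. Let $U$ be its norm, multiplied by $\sqrt2/(a_p\theta_p^2)$. Since $\langle y,o+x\rangle=y_0+\sum_{r\ge1}y_rx_r$, formula (S.2) gives (S.4).

The map $\phi_l$ is supported on a fraction $\widetilde O(\mu_l)$ of the nodes, so $U=\widetilde O(M)$. For the converse, consider the nodes at distance between $\mu_l/2$ and $\mu_l$ from the center of $B_{l,g}$. There are at least $n\mu_l/2$ of them, and their only nonzero feature is $\phi_l=V_{B_{l,g},l}$. Thus
$$
\frac{a_l\sqrt{\mu_l}}{a_p\theta_p^2}\,\big|\langle\phi_l(\xi_i)-\phi_l(\xi_{i'}),V_{B_{l,g},l}\rangle\big|\le2U .
$$
Sums and differences over $g=\pm e_r$ recover every coordinate of $\phi_l(\xi_i)-\phi_l(\xi_{i'})$, in both versions. Hence $M=\widetilde O(U)$. ∎

We record two consequences.

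**(U1)** By (4.1), the weight of level $p+1$ in $M$ equals $\theta_p$. Thus $U=\widetilde O(\theta_p)$ for two nodes whose features agree at all levels above $p+1$.

**(U2)** Suppose that two nodes lie in the same node interval, within distance $2h$. Their features agree at sharp levels. At a smooth level $l$ they differ by $\widetilde O(h/\mu_l)$, which is negligible because $\mu_l\ge h^{2/3}$. Since $a_l\le\mu_l$ at smooth levels, $U=\widetilde O\{h\sqrt{\mu_m}/(a_0\theta_0^2)\}$ is also negligible.

**Lemma 5.** *The statement $H_p$ implies $H_{p+1}$ for $p<m$ in the plain version, and for $p<m-1$ in the trapping version.*

*Proof.* Fix a layer, and use the notation of Lemma 4. It suffices to obtain errors $\widetilde O(\theta_p)$ in (ii), because $\theta_p=\theta_{p+1}^5$.

*Step 1: higher levels.* Every node has $s$ other nodes as in (U2), and $|Y|=\widetilde O(1/\theta_p)$. Every selected neighbor therefore has $D=\widetilde O(1/\theta_p)$, and hence $M=\widetilde O(1/\theta_p)$. For $l>p+1$, relations (4.1) and (4.2) give
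$$
a_l|\phi_l(\xi_i)-\phi_l(\xi_{i'})|=\widetilde O\Big(\frac{a_p\theta_p}{\sqrt{\mu_l}}\Big)=\widetilde O\big(a_{p+1}\theta_p^{-2}\zeta\big)\le\theta_{p+1}^4a_{p+1}.
$$
Averaging over the neighbors proves (i).

*Step 2: ordinary nodes.* An ordinary node lies in an interval of length $2h$ of ordinary positions on which $\phi_0$ and all sharp features are constant. This interval is its core if it lies in a reservoir core. Otherwise it exists because $\mu_1\ge\zeta^{-2}h$.

By (ii) and (U2), the nodes of this interval are at distance $D=\widetilde O(\theta_p^2)$. Every selected neighbor thus has $M=\widetilde O(\theta_p^2)$. The weight of level $p+1$ is $\theta_p$, so $|\phi_{p+1}(\xi_i)-\phi_{p+1}(\xi_{i'})|=\widetilde O(\theta_p)$, as required.

*Step 3: bulk nodes.* Let $i$ lie in cell $c$. Up to an error $\theta_p^3$, we have $Y(i)=o+\lambda e_0+x$, with $|\lambda|\le1/2$ and $x\in X_c$. If $i$ is pure, then $\lambda=0$ and $x=x_c$. Put $d^2=|x|^2+\lambda^2\le q+1/4$.

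Call a node *exceptional* if it is discarded at level $p$ or lies in a cell $c'$ with $|c-c'|<q$. There are $\widetilde O(\theta_ps)$ such nodes. For the other nodes, (S.4) and (U1) give the following.

- The core of $R_{p+1}$ has $D^2=d^2+o(1)$.
- The core of $B_{p+1,g}$ has $D^2=d^2+1-2x\cdot g+o(1)$.
- An ordinary node at the site $R_{p+1}$ with $\phi_p\ne0$ has its target on the line through $o$. It therefore has $D^2\ge|x|^2-o(1)\ge d^2-1/4-o(1)$.
- Every remaining node has $D\ge\sqrt q+1$.

To check the last item, note first that a bulk node has $D\ge(7q/4)^{1/2}-5$ by (C2). For any other ordinary node, the target divided by $\theta_p$ is at distance at least $q/3$ from $o$, by Lemma 3. For a beacon of order greater than $p+1$, the vector $z_B$ is at distance at least $q/2$ from $o$.

If $x\cdot g=1$, the nodes of the core of $B_{p+1,g}$ have $D^2=d^2-1+o(1)$. Only exceptional nodes and beacon nodes of order $p+1$ can be as close, and these number $\widetilde O(\theta_{p+1}s)<s$. The whole core is therefore selected.

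The core of $R_{p+1}$ has more than $s$ nodes, so every selected node has $D^2\le d^2+o(1)$. In particular, no node of the core of $B_{p+1,g}$ is selected if $x\cdot g=-1$.

Apart from exceptional nodes and beacon nodes of order $p+1$, the neighborhood consists of ordinary nodes at $R_{p+1}$ with $\phi_p\ne0$. The bumps are nested, so these nodes have $\phi_{p+1}=V_{R_{p+1},p+1}=0$. It follows that
$$
y^k_{p+1}(i)=\theta_{p+1}\sum_{g\in\mathcal G}\pi_g\,(e_0/2+g)+\widetilde O(\theta_p),
$$
where $\pi_g\in[0,1]$ is the selected fraction of the core of $B_{p+1,g}$. We have shown that $\pi_g=1$ if $x\cdot g=1$, and $\pi_g=0$ if $x\cdot g=-1$.

For a pure node, the sum is exactly $o+x_c$. For a mixed node, only the two fractions for $g=\pm e_{r(c)}$ may be undetermined. Whatever their values, the sum has the form $o+\lambda'e_0+x'$ with $|\lambda'|\le1/2$ and $x'\in X_c$.

*Step 4: beacons of order $l>p+1$.* Let $i$ lie in the core of such a beacon $B$, so that $Y(i)=z_B+o(1)$, and put $R=R_{B,p+1}$.

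The core of $B$ is at distance $o(1)$. By (U1), the core of $R$ is at distance $\sqrt q/4+o(1)$. All ordinary nodes at $R$ with $\phi_p\ne0$ are at distance at least $\sqrt q/4-o(1)$. By Lemma 3 and (C2), every other node that is not discarded is at distance at least $\sqrt q/2$.

Thus $i$ selects all other nodes of its own core. Apart from discarded nodes, the rest of its neighborhood has $\phi_{p+1}=V_{R,p+1}$. By (4.4),
$$
y^k_{p+1}(i)=\theta_lV_{B,p+1}+(1-\theta_l)V_{R,p+1}+\widetilde O(\theta_p)=\theta_{p+1}T_{B,p+1}+\widetilde O(\theta_p).
$$
This proves (ii). ∎

For the trapping version, we say that $H_*$ holds at an iteration if, in every layer, $y_m^k(i)$ is within $\theta_m^4$ of

- $\phi_m(\xi_i)$, for an ordinary node;
- $o_*+\theta_mx_c$, for a pure node in cell $c$;
- the set $o_*+\theta_mX_c$, for a mixed node in cell $c$;
- $o_*+\theta_mg$, for a node in the core of $B_{m,g}$.

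**Lemma 6.** *In the trapping version, $H_*$ holds at every iteration $m'\ge m$.*

*Proof.* By Lemma 5, $H_{m-1}$ holds. Consider iteration $m$. Step 2 of Lemma 5 applies unchanged. The selections in Step 3 are also unchanged, by (U1). The selected reservoir nodes now have $\phi_m=o_*$, and the selected beacon nodes have $\phi_m=o_*+g$. Hence a bulk node satisfies
$$
y_m^k(i)=o_*+\theta_m\sum_g\pi_g\,g+\widetilde O(\theta_{m-1}),
$$
which is the required form.

A node in the core of $B_{m,g}$ has $Y(i)=o+g+o(1)$. Its own core is at distance $o(1)$, and the core of $R_m$ is at distance $1+o(1)$. Ordinary nodes at $R_m$ with $\phi_{m-1}\ne0$ are at distance at least $1-o(1)$. All other nodes not discarded at level $m-1$ are at distance at least $\sqrt2-o(1)$. The node therefore selects its own core and, apart from discarded nodes, fills its neighborhood with nodes having $\phi_m=o_*$. This gives $y_m^k(i)=o_*+\theta_mg+\widetilde O(\theta_{m-1})$, so $H_*$ holds at iteration $m$.

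Now suppose that $H_*$ holds at some iteration. By Lemma 1(b), the expansion (S.3) holds for that iterate with $p=m$, and it has no higher-level terms. For a pure column in cell $c$,
$$
\langle y,o_*+\theta_mx_c\rangle=(2/q)^{1/2}y_0+\theta_m\sum_{r\ge1}y_rx_{c,r}.
$$
Redefine $Y(i)$ as follows. Subtract $o_*$ from the layer average of $y_m^{k'}(i)$, multiply coordinate zero by $(2/q)^{1/2}\theta_m^{-2}$, and multiply the other coordinates by $\theta_m^{-1}$. The first part of the proof of Lemma 4 then gives
$$
D(i,i')=|Y(i)-Y(i')|+\widetilde O(\theta_m^2).
$$
Up to errors $\widetilde O(\theta_m^2)$, the values of $Y$ are:

- $x_c$, or a member of $X_c$, on the bulk;
- $g$, on the core of $B_{m,g}$;
- $0$, $g/\theta_m$ or $-e_0/\theta_m^2$ at an ordinary node, according as $\phi_m=o_*$, $o_*+g$ or $0$.

The distance comparisons for bulk and beacon nodes are thus those just made, with $\lambda=0$ and with the ordinary nodes having $\phi_m=o_*$ as the reservoir.

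An ordinary node has $s$ other ordinary nodes with the same $\phi_m$, all at distance $o(1)$. Every other kind of node, except those discarded at level $m-1$, is at distance at least $1-o(1)$. So its neighborhood has the same value of $\phi_m$ apart from discarded nodes.

In all cases the new error is $\widetilde O(\theta_{m-1})\le\theta_m^4$. This bound does not depend on the iteration, so $H_*$ holds at the next iteration and, by induction, at all later ones. ∎

### S4. Proofs of Theorems 2 and 3

The quantity $\varepsilon_m$ is continuous and nonincreasing in $\delta$, and is negligible at $\delta=1$. Increasing $\delta$ shrinks $\mathcal F(L,\delta)$. For Theorem 2 we may therefore assume $\varepsilon_m\le1$, increasing $\delta$ until $\varepsilon_m=1$ if necessary. We use the plain version.

By Lemma 5, $H_p$ holds for all $p\le m$. Consider pairs $(i,j)$ of pure nodes whose cell indices differ by at least $q$. They form a fraction $1/4-o(1)$ of all pairs. For $1\le p\le m$, formula (S.3) and (C2) give
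$$
\widehat P^{k(p)}_{ij}-\frac12=a_p\theta_p^2\Big(\frac q2+x_{c(i)}\cdot x_{c(j)}\Big)+\widetilde O(\theta_p^4a_p)\ge\frac q4a_p\theta_p^2 .
$$
On these pairs, both $P^k_{ij}$ and $\widehat P^{k(p-1)}_{ij}$ equal $1/2+\widetilde O(a_{p-1})$. Therefore, for every $k$,
$$
\|\widehat P^{k(p)}-P^k\|\ge a_p\theta_p^2,\qquad\|\widehat P^{k(p)}-\widehat P^{k(p-1)}\|\ge a_p\theta_p^2 .\tag{S.5}
$$
The first inequality and (4.2) prove Theorem 2.

For Theorem 3, take $C=\gamma_m$ and increase $\delta$ until $a_m=1/8$. Use the trapping version. By Lemma 6 and (S.3), every pair of pure nodes satisfies
$$
\widehat P^{k(m')}_{ij}=\frac12+\frac18+o(1),\qquad P^k_{ij}=\frac12+o(1),
$$
uniformly in $k$ and $m'\ge m$. The error is thus at least $1/16-o(1)$.

Finally, (S.5) holds for $1\le p<m$, and its right side exceeds $h$ because $\varepsilon_p\ge h^{2/3}$. The change at iteration $m$ is at least $1/16-o(1)$. Since $\|\widehat P^{k(p-1)}\|\le1$, a tolerance $\tau\le h$ is not met at any of these iterations. ∎

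### S5. Proof of Proposition 1

Fix $j$, and let $J$ be the largest integer smaller than $1/b$. Divide $[0,1]$ into $J$ intervals of length $1/J\le2b$. One of them contains $P^k_{ij}$ for more than $bnK$ pairs $(i,k)$. Fix one such pair.

At most $(s+1)K+tn=bnK$ pairs $(i'',k'')$ satisfy $i''\in S_i^k\cup\{i\}$ or $k''\in S^k$. Some pair that satisfies neither condition therefore has its value in the same interval. Taking $k'=k$ in the definition of $\kappa$ gives $\kappa\le2b$. ∎

## References

Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics* 10, 340–355.

Eldridge, J., Belkin, M. and Wang, Y. (2016). Graphons, mergeons, and so on! *Advances in Neural Information Processing Systems* 29.

Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. *The Annals of Statistics* 43, 2624–2652.

Guo, D., Li, D., Wang, J. and Zhou, W.-X. (2026). Connection probabilities estimation in multi-layer networks via iterative neighborhood smoothing. arXiv:2602.21490.

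He, Y., Huang, Z., Jing, B. and Li, D. (2026). Joint estimation of edge probabilities for multi-layer networks via neighborhood smoothing. arXiv:2601.20219.

Qin, Y., Yu, L. and Li, Y. (2021). Iterative connecting probability estimation for networks. *Advances in Neural Information Processing Systems* 34, 1155–1166.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *Journal of Machine Learning Research* 11, 2487–2531.

Sadhukhan, T., Paul, M. and Dwivedi, R. (2024). Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics* 5, 595–620.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104, 771–783.
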